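\documentclass[12pt]{article}

\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools}
\usepackage{fullpage}
\usepackage[sc]{mathpazo}
\usepackage[round]{natbib}

\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\T}{\intercal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eq}[1]{Eq.~(\ref{eq:#1})}
\newcommand{\sect}[1]{Section~\ref{sec:#1}}
\newcommand{\lem}[1]{Lemma~\ref{lem:#1}}

\allowdisplaybreaks

\title{\bf Approximate coalescence times and genealogies of small samples on undirected graphs in near-linear time}
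\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Coalescing random walks describe the ancestry of a population on a graph of size $N$, and they determine which behaviors are favored by weak selection. Coalescence times of two walkers can be computed in near-cubic time. Games with nonlinear payoffs involve $k>2$ walkers, for which the linear system has on the order of $N^{k}$ unknowns, while direct simulation is as slow as the walks themselves. We give a randomized approximation algorithm that avoids both costs. On any connected, undirected graph with $m$ edges and weights in $[1,\kappa]$, it uses $m\left(k\log(N\kappa)/\eps\right)^{O(1)}$ arithmetic operations to estimate the expected coalescence time of $k$ given vertices within a factor of $1\pm\eps$. At the same cost it samples their genealogy, with the correct ranked tree and merger times accurate to a factor of $1+\eps$, outside an event of probability $\eps$. The cost is near-linear in the size of the graph when $k$, $1/\eps$, and $\log\kappa$ are polylogarithmic in $N$. The proof shows that nearly simultaneous mergers are rare on every such graph, which reduces the $k$-walker problem to a sequence of two-walker problems. As an application, we approximate the first-order effect of selection on fixation probability under death-Birth updating, for bounded games with groups of at most $k$ players that can be sampled efficiently. The error is at most $\eps$ times the effect of a unit constant payoff advantage. The exponents are large, and we regard the bounds as theoretical.
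\end{abstract}

\section{Introduction}
Coalescing random walks are dual to the voter model \citep{holley}, and they underlie the theory of weak selection on graphs \citep{allen,mcavoyallen}. Consider a connected, undirected graph with vertex set $V$, $N$ vertices, $m$ edges, and edge weights $W_{ij}\in[1,\kappa]$. Let $P_{ij}\coloneqq W_{ij}/\sum_{l}W_{il}$, and let $\pi$ be the stationary distribution of $P$. Place a walker on each vertex of a set $I=\{x_{1},\dots,x_{k}\}$, where $k\geqslant2$. Each walker jumps according to $P$ at rate $1/2$, and walkers that meet move together from then on. We write $T_{ab}$ for the time at which walkers $a$ and $b$ merge, and we call the array $(T_{ab})$ the \emph{genealogy} of $I$.

The expected time $\tau_{I}\coloneqq\E\max_{a,b}T_{ab}$ until one cluster remains satisfies
\begin{align}
\tau_{I} &= \begin{cases}
0 & |I|=1 , \\
\frac{2}{|I|}+\frac{1}{|I|}\sum_{i\in I}\sum_{j\in V}P_{ij}\,\tau_{(I\setminus\{i\})\cup\{j\}} & |I|>1 .
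\end{cases}\label{eq:recurrence}
\end{align}
For $I=\{x,y\}$, this is the meeting time of the lazy pair walk, which we denote by $\tau(x,y)$. Pairs suffice for additive games \citep{allen}, including linear public goods games \citep{wang}. In general, however, a process of degree $D$ leads to a system with $O(N^{D+1})$ unknowns \citep{mcavoyallen}.

\citet{mcavoy} computes all pairwise meeting times in $O(N^{3}\log^{2}N)$ operations by treating the recurrence as a Sylvester equation with an unknown diagonal correction. A similar correction is used for SimRank \citep{maehara}. For larger sets, Laplacian solvers \citep{spielmanteng} can be applied to product graphs, but any method that writes down the unknowns of \eq{recurrence} pays for $\binom{N}{k}$ of them. Simulation avoids this cost and pays for every jump instead. The number of jumps can be of order $N^{3}$ on an unweighted graph, and it can grow in proportion to $\kappa$ on a weighted one. Higher-order games are therefore often studied through closure approximations \citep[e.g.,][]{sheng}.

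We show that $m\left(k\log(N\kappa)/\eps\right)^{O(1)}$ operations suffice to sample the genealogy of $I$ to accuracy $\eps$ and to estimate $\tau_{I}$ to \emph{relative} error $\eps$ (Theorem~\ref{thm:main}). To our knowledge, no earlier bound for general weighted graphs is polynomial in both $k$ and $\log\kappa$, and none is near-linear in $m$ for any fixed $k\geqslant3$. Relative error matters because selection depends on nearby individuals, whose coalescence times are often dominated by rare events. On a cycle, neighbors meet after a time of order $N$ on average, although they usually meet within a few steps. We capture such events by also sampling from the \emph{biased} law of the genealogy, which has density $T_{12}/\tau(x_{1},x_{2})$ with respect to the plain law.

The algorithm cuts time into geometrically growing windows, samples the ends of the walkers' paths in each window, and asks separately, for each pair, whether the two paths met. A nonnegative version of the diagonal correction answers this question in near-linear time. Two probabilistic estimates justify the procedure. The first says that a window rarely contains two meetings, even if the walkers are conditioned on their endpoints (\lem{double}). The second says that errors made along the way stay small relative to $\tau(x_{1},x_{2})$ (\lem{harnack}). \sect{algorithm} contains the algorithm and its analysis, and \sect{evol} applies it to multiplayer games.

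\section{Algorithm}\label{sec:algorithm}

\subsection{Heat kernels and regularity in time}\label{sec:prelim}
Fix $0<\eps\leqslant1/2$ and let $\Lambda\coloneqq\log(N\kappa/\eps)$. A positive number is \emph{moderate} if it lies between $e^{-O(\Lambda)}$ and $e^{O(\Lambda)}$. We write $A\lesssim B$ for $A\leqslant(k\Lambda)^{O(1)}B$. A computation is \emph{fast} if it uses $m(k\Lambda/\eps)^{O(1)}$ operations on real numbers, counting elementary functions and random draws as single operations. Each randomized subroutine can be made to fail with any prescribed moderate probability, so we ignore these failures.

The precision parameters $\theta$, $\eta$, $\eta_{1}$, and $\eta_{2}$ below are fixed powers of $\eps/(k\Lambda)$, and hence moderate. The constants hidden in $\lesssim$ depend only polynomially on these powers, so the parameters can be chosen without circularity.

Let $H_{t}\coloneqq e^{-t(\Id-P)/2}$, with entries $p_{t}(x,y)$. On functions of two vertices, viewed as matrices, put $\cL F\coloneqq F-\frac12PF-\frac12FP^{\T}$. Then $\cH_{t}\coloneqq e^{-t\cL}$ is the transition kernel of two independent walkers. Let $\sigma$ be their first meeting time, and let $\cK_{t}$ be the kernel of the pair killed at time $\sigma$. Functions $\cK_{t}F$ vanish on the diagonal.

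Since $T_{13}\leqslant T_{12}+T_{23}$, the function $\tau$ is a metric. Off the diagonal, $\PP(\sigma>t)\geqslant e^{-t}$, so $\tau\geqslant1$. Both $\min_{x}\pi_{x}$ and the spectral gap are moderate. After a moderate time, two walkers therefore coincide with probability at least $1/(4N)$, wherever they started. It follows that $\sigma$ has an exponential tail on a moderate time scale.

For convenience, we replace $P$ by $(1-\zeta)P+\zeta\mathbf{1}\pi^{\T}$. This chain is reversible with respect to $\pi$, and the tail bound holds uniformly in $\zeta\leqslant1/2$. The old and new systems can be coupled so that their genealogies differ with probability at most $k\zeta\tau_{I}$. By the Cauchy-Schwarz inequality, a small enough moderate $\zeta$ makes the changes in expected times, and in the plain and biased laws, negligible. After this replacement, \emph{every entry of $H_{t}$ is moderate when $t$ is moderate}.

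We use two algorithmic results. First, for moderate $t$, the vectors $H_{t}v$ and $H_{t}^{\T}v$ can be computed in $m\Lambda^{O(1)}$ operations, with error at most $\|v\|$ times any prescribed moderate number \citep[Theorem 3.2]{orecchia}. (The new kernel is an explicit convex combination of an old one and $\mathbf{1}\pi^{\T}$.) In particular, rows and columns of $H_{t}$ are available to high relative accuracy. Second, a random projection to $O(\Lambda/\eta^{2})$ dimensions preserves the squared lengths of $N^{O(1)}$ given vectors within a factor of $1\pm\eta$ \citep{jl}. We combine these results as \citet{spielmansrivastava} do for effective resistances.

\begin{lemma}\label{lem:disc}
Let $\phi$ be analytic on the disc $|z-t|<r$, where $t$ is real. If $|\phi|\leqslant B$ on the real diameter and $|\phi|\leqslant Be^{O(\Lambda)}$ on the disc, then $|\phi'(t)|=O(\Lambda B/r)$.
\end{lemma}
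\begin{proof}
A Taylor polynomial of degree $O(\Lambda)$ at $t$ is within $B$ of $\phi$ on $[t-r/2,t+r/2]$ and has the same derivative at $t$. Apply Bernstein's inequality to this polynomial at the midpoint of the interval.
\end{proof}

By reversibility, $H_{z}$ is a contraction of $L^{2}(\pi)$ when $\mathrm{Re}\,z\geqslant0$, and $\cH_{z}$ and $\cK_{z}$ are contractions of $L^{2}(\pi\otimes\pi)$. Their entries thus have modulus at most $e^{O(\Lambda)}$. Applying \lem{disc} to $H_{z}\varphi(x)$, for all $|\varphi|\leqslant1$, gives
\begin{align}
\left\|\partial_{t}p_{t}(x,\cdot)\right\|_{1} &= O(\Lambda/t) . \label{eq:tv}
\end{align}
\citet{norris} prove bounds of the same form for hitting times.

\subsection{Walkers that have not met}\label{sec:harnack}
Let $r_{z}\coloneqq1+\sum_{y}P_{zy}\tau(z,y)$. The Sylvester form of the recurrence \citep{mcavoy} is $\cL\tau=\mathbf{1}\mathbf{1}^{\T}-\diag(r)$. With $\psi_{s}(x)\coloneqq\left(\sqrt{r_{z}}\,p_{s}(x,z)\right)_{z\in V}$, integration gives
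\begin{align}
t+\cH_{t}\tau(x,y) &= \tau(x,y)+\int_{0}^{t}\left\langle\psi_{s}(x),\psi_{s}(y)\right\rangle ds . \label{eq:integrated}
\end{align}
Let $\Psi(x)$ be the square-integrable function $s\mapsto\psi_{s}(x)-\psi_{\infty}$ on $[0,\infty)$. Subtracting \eq{integrated} from the average of its values at $(x,x)$ and $(y,y)$, and letting $t\to\infty$, we find that $\tau(x,y)=\frac12\|\Psi(x)-\Psi(y)\|^{2}$. Define
\begin{align*}
g_{t}(x) &\coloneqq t+\cH_{t}\tau(x,x)=\int_{0}^{t}\|\psi_{s}(x)\|^{2}\,ds , &
\Omega_{t}(x,y) &\coloneqq \tau(x,y)+g_{t}(x)+g_{t}(y) .
\end{align*}
Both increase with $t$. The errors made in a window of length $u$ will be small multiples of $\Omega_{u}$, which can be far larger than $\tau$. We show here that the difference disappears on averaging over pairs that have not met.

\begin{lemma}\label{lem:growth}
For moderate $u$ and all $t\geqslant0$, a walker $X$ started at $x$ satisfies
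\begin{align*}
g_{t}(x)+\E\,\tau(x,X_{t}) &\lesssim (1+t/u)^{2}g_{u}(x) .
\end{align*}
Consequently, $\cH_{t}\Omega_{u}\lesssim(1+t/u)^{2}\Omega_{u}$.
\end{lemma}
\begin{proof}
The mean of $\Psi(X_{t})$ is $S_{t}\Psi(x)$, where $S_{t}$ shifts the argument by $t$. Its variance is $\cH_{t}\tau(x,x)\leqslant g_{t}(x)$.

Suppose first that $t\leqslant u$. There is a sequence of $O(\Lambda^{2})$ times from $0$ to $t$ such that the laws of $X$ at consecutive times share mass at least $1/2$. Indeed, the first step can have length $\min(t,1)$, and \eq{tv} handles the rest. If two laws with variance at most $g$ share mass $1/2$, then each mean is within $\sqrt{2g}$ of the mean of the shared part. Hence $\|\Psi(x)-S_{t}\Psi(x)\|^{2}\lesssim g_{u}(x)$. Shifts are contractions, so for every $t$,
\begin{align*}
\|\Psi(x)-S_{t}\Psi(x)\|^{2} &\lesssim (1+t/u)^{2}g_{u}(x) .
\end{align*}
By telescoping and Cauchy-Schwarz, the $L^{2}$ norm of $s\mapsto\psi_{s}(x)$ on $[iu,(i+1)u]$ is at most $\sqrt{g_{u}(x)}+\sqrt{i}\,\|\Psi(x)-S_{u}\Psi(x)\|$. Summing the squares over $i\leqslant t/u$ bounds $g_{t}(x)$. The identity $2\E\,\tau(x,X_{t})=\cH_{t}\tau(x,x)+\|\Psi(x)-S_{t}\Psi(x)\|^{2}$ then gives the first claim. The second follows from the triangle inequality and from $H_{t}g_{u}\leqslant g_{t+u}$, which is a consequence of the law of total variance.
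\end{proof}

The next proof exchanges tails of paths, in the manner of \citet{karlin}.

\begin{lemma}\label{lem:switch}
For all $u>0$ and $x\neq y$, we have $\PP_{xy}(\sigma>u)\,\Omega_{u}(x,y)\leqslant9\tau(x,y)$. In particular, $\Omega_{1}\leqslant9e\tau$ off the diagonal.
\end{lemma}
\begin{proof}
Let $X$ and $Y$ start at $x$ and $y$, with meeting time $\sigma$, and let $X'$ be a third independent walker started at $x$. On $\{\sigma>u\}$, let $s$ be the supremum of the times in $[0,u]$ at which $X'$ shares a vertex with $X$ or $Y$. Just before $s$, it is with exactly one of them. Call the other one $O$, and exchange the paths of $X'$ and its companion from that moment on.

The new $X$ and $Y$ still avoid each other, and $s$ and $O$ are unchanged, so this map is an involution of $\{\sigma>u\}$. It preserves probability because it only reassigns jumps and holding intervals among identical walkers. Therefore, $\E\left[\tau(X'_{u},O_{u});\sigma>u\right]=\cK_{u}\tau(x,y)$. The triangle inequality gives
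\begin{align*}
\E\left[\tau(X'_{u},X_{u});\sigma>u\right] &\leqslant 2\cK_{u}\tau(x,y) .
\end{align*}
It also gives $\cH_{u}\tau(x,x)\leqslant2\E\,\tau(X'_{u},z)$ for every fixed $z$. Since $X'$ is independent of $(X,Y)$, we obtain $\PP(\sigma>u)\cH_{u}\tau(x,x)\leqslant4\cK_{u}\tau(x,y)$. Finally, $u\PP(\sigma>u)+\cK_{u}\tau\leqslant\tau$, so $\PP(\sigma>u)g_{u}(x)\leqslant4\tau(x,y)$. The same holds for $g_{u}(y)$.
\end{proof}

\begin{lemma}\label{lem:harnack}
For moderate $u$ and all $t\geqslant u$, we have $\cK_{t}\Omega_{u}\lesssim\tau$.
\end{lemma}
\begin{proof}
Since $\cK_{s}\tau\leqslant\tau$ for all $s$, we may take $t=u$. Let $M\coloneqq\max\Omega_{u}$, and choose $n=O(\Lambda)$ with $2^{-n}M\leqslant1$. Put $v\coloneqq u/n$, $q\coloneqq\cK_{v}\mathbf{1}$, and $f_{i}\coloneqq\cK_{iv}\Omega_{u}$. \lem{growth} gives $f_{i}\lesssim\Omega_{v}$ for $i\leqslant n$. By \lem{switch}, there is then a $B\lesssim1$ such that $qf_{i}\leqslant B\tau$ for all $i\leqslant n$. We claim that
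\begin{align*}
f_{i} &\leqslant 2B\tau+2^{-i}M \qquad (0\leqslant i\leqslant n) .
\end{align*}
This is clear for $i=0$. Where $q\geqslant1/2$, we have $f_{i+1}\leqslant2B\tau$ directly. Where $q<1/2$, induction gives $f_{i+1}=\cK_{v}f_{i}\leqslant2B\tau+2^{-i}Mq$. The claim follows, and $f_{n}\leqslant(2B+1)\tau$ because $\tau\geqslant1$ off the diagonal.
\end{proof}

\subsection{A nonnegative diagonal correction}\label{sec:correction}
Fix a moderate $u$ and an integer $n\leqslant(k\Lambda/\eps)^{O(1)}$, and put $h\coloneqq u/n$. Let $\Gamma_{i}$ be a sum of $i$ independent exponential variables of mean $h$. Define $R\coloneqq\E\cH_{\Gamma_{1}}=(\Id+h\cL)^{-1}$ and $R_{\circ}\coloneqq\E\cK_{\Gamma_{1}}$, so that $R^{i}=\E\cH_{\Gamma_{i}}$ and $R_{\circ}^{i}=\E\cK_{\Gamma_{i}}$.

Given a matrix $F\geqslant0$ and a constant $\varrho\geqslant0$, let $G_{0}\coloneqq F$ and $G_{i}\coloneqq R_{\circ}(G_{i-1}+\varrho)$ for $1\leqslant i\leqslant n$. Then
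\begin{align*}
(\Id+h\cL)G_{i} &= G_{i-1}+\varrho-\diag(\nu_{i})
\end{align*}
for some vector $\nu_{i}$. Since $G_{i}$ is nonnegative and vanishes on the diagonal, the left-hand side is nonpositive there. Thus $\nu_{i}\geqslant0$. Solving the recursion gives $G_{i}=F_{i}-\Phi_{i}(\nu)$, where
\begin{align*}
F_{i} &\coloneqq R^{i}F+i\varrho , & \Phi_{i}(\nu) &\coloneqq \sum_{l=1}^{i}R^{i-l+1}\diag(\nu_{l}) .
\end{align*}
The correction is therefore a nonnegative solution of the system
\begin{align}
\Phi_{i}(\nu)(z,z) &= F_{i}(z,z) \qquad (1\leqslant i\leqslant n,\ z\in V) , \label{eq:system}
\end{align}
whose coefficients are nonnegative. Forming the corresponding matrix is the bottleneck in \citet{mcavoy}. Here we never form it.

\begin{lemma}\label{lem:solve}
Suppose that the right-hand sides of \eq{system} are positive and known to relative error $\eta$. A fast computation then yields $\widetilde{\nu}\geqslant0$ such that
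\begin{align*}
\left|F_{n}-\Phi_{n}(\widetilde{\nu})-G_{n}\right| &\leqslant O(\eta)F_{n}
\end{align*}
at every pair of vertices.
\end{lemma}
\begin{proof}
\emph{It suffices to solve \eq{system} to relative error $\eta'=O(\eta)$.} Given such a solution, let $\mu\coloneqq\eta'\nu\pm(\widetilde{\nu}-\nu)$. Then $\Phi_{i}(\mu)\geqslant0$ on the diagonal, and $(\Id+h\cL)\Phi_{i}(\mu)=\Phi_{i-1}(\mu)$ off it, with $\Phi_{0}=0$. At a negative minimum of $\Phi_{i}(\mu)$, we would have $\Phi_{i-1}(\mu)<0$. By induction, $\Phi_{i}(\mu)\geqslant0$ everywhere. Hence $|\Phi_{n}(\widetilde{\nu})-\Phi_{n}(\nu)|\leqslant\eta'\Phi_{n}(\nu)\leqslant\eta'F_{n}$.

\emph{Products with nonnegative vectors are fast.} To any prescribed moderate error, $R^{i}$ is a positive combination of $(n\Lambda)^{O(1)}$ kernels $\cH_{t}$ with $t$ moderate. To obtain it, discard the two tails of $\Gamma_{i}$ and use Gauss-Legendre quadrature on $O(\Lambda)$ dyadic intervals. The integrand is analytic and of size $e^{O(n\Lambda)}$ on a disc of radius $3s/2$ around the midpoint of $[s,2s]$, so $O(n\Lambda)$ nodes per interval suffice.

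Each block of \eq{system} is now a positive combination of matrices with entries $p_{t}(x,z)^{2}$. For $v\geqslant0$, the sum $\sum_{z}p_{t}(x,z)^{2}v_{z}$ is the squared length of row $x$ of $H_{t}\diag(\sqrt{v})$. A random projection estimates all of these lengths using few products with $H_{t}$. The transpose is handled with $H_{t}^{\T}$. Because the entries are moderate, additive numerical errors are also small relative errors. We can thus multiply the system, or its transpose, by a nonnegative vector with entrywise relative error any fixed power of $\eps/(k\Lambda)$.

\emph{Such products suffice.} We use the algorithm of \citet{young}, and include the argument to show that it tolerates these errors. Divide each equation by its right-hand side to get $A\nu=\mathbf{1}$, with $d\coloneqq nN$ unknowns. Use the exact right-hand sides in the analysis if they are known more accurately than $\eta$; otherwise, first run the following with each tolerance enlarged by a constant factor, which absorbs their error. Put $K\coloneqq\eta^{-1}\log(3d)$. Start from $x_{j}$ within a factor of two of $1/(d\sum_{i}A_{ij})$, and write $y\coloneqq Ax$. Let $\alpha$ and $\beta$ be the probability vectors proportional to $(e^{y_{i}})$ and $(e^{-y_{i}})$. These are computed from the given approximate right-hand sides, and we take $A$ to be normalized by those same values. Then $A\nu=(1\pm O(\eta))\mathbf{1}$, so for some absolute constant $C$ there is always a $j$ with $(A^{\T}\alpha)_{j}\leqslant e^{C\eta}(A^{\T}\beta)_{j}$.

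In each round, multiply by $1+\eta/K$ every $x_{j}$ for which $(A^{\T}\alpha)_{j}/(A^{\T}\beta)_{j}\leqslant e^{(C+1)\eta}$, and no $x_{j}$ for which this ratio exceeds $e^{(C+2)\eta}$. Stop once an estimate of $\max y$, accurate to within $1$, exceeds $K$. Approximate products suffice for these decisions. Each $y_{i}$ grows by $O(\eta)$ per round. The increase in $\log\sum_{i}e^{y_{i}}$ is therefore at most $1+O(\eta)$ times the decrease in $\log\sum_{i}e^{-y_{i}}$. At the end, $\max y\leqslant(1+O(\eta))\min y+O(\log d)$, so $\widetilde{\nu}\coloneqq x/K$ solves the system to relative error $O(\eta)$.

To count rounds, divide them into $O(K/\eta)$ phases, within each of which the increasing quantity $\sum_{i}e^{y_{i}}/\sum_{i}e^{-y_{i}}$ grows by a factor of at most $e^{\eta}$. In the last round of a phase, choose $j$ whose ratio is at most $e^{C\eta}$. Since $(A^{\T}e^{y})_{j}/(A^{\T}e^{-y})_{j}$ increases over time, $x_{j}$ was raised in every round of that phase. As $x_{j}\sum_{i}A_{ij}=O(dK)$ throughout, a phase has $O(K\eta^{-1}\log(dK))$ rounds.
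\end{proof}

\subsection{Two-walker subroutines}\label{sec:pairs}
The first subroutine supplies the weights that steer the simulation toward rare events.

\begin{lemma}\label{lem:guide}
A fast computation yields vectors $\chi(x)$, of dimension $(k\Lambda/\eps)^{O(1)}$, such that $\widetilde{\tau}(x,y)\coloneqq\|\chi(x)-\chi(y)\|^{2}$ is within a factor of $1\pm\eta$ of $\tau(x,y)$ for all $x$ and $y$.
\end{lemma}
\begin{proof}
Let $u$ descend through powers of two, from a moderate value above $\max\tau/\eta_{1}$ down to $1$. We maintain a squared Euclidean distance $\widetilde{\tau}$ with
\begin{align}
|\widetilde{\tau}-\tau| &\leqslant \lambda\tau+\eta_{1}\Omega_{u} , \label{eq:invariant}
\end{align}
where $\lambda\leqslant1$. Initially, $\widetilde{\tau}=0$ and $\lambda=0$.

To pass from $2u$ to $u$, use \sect{correction} with $F=\widetilde{\tau}$ and $\varrho=h$. Take $n=O(\Lambda)$ so large that $\PP(\Gamma_{n}<u/2)\max\Omega_{2u}\leqslant1$. We have $\tau=R_{\circ}(\tau+h)$ and $\Omega_{2u}\lesssim\Omega_{u/2}$. \lem{harnack} therefore gives
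\begin{align*}
|G_{n}-\tau| &\leqslant R_{\circ}^{n}|F-\tau|\leqslant(\lambda+\eta_{1}B)\tau
\end{align*}
for some $B\lesssim1$. The values $F_{i}(z,z)$ are at least $h$, and they are obtained by applying heat kernels to $\chi$ and $\|\chi\|^{2}$. Apply \lem{solve} with precision $\eta_{2}$, and let $\widetilde{G}\coloneqq F_{n}-\Phi_{n}(\widetilde{\nu})$. By \lem{growth}, $F_{n}\lesssim\Omega_{u}$, so $|\widetilde{G}-G_{n}|\lesssim\eta_{2}\Omega_{u}$. Since $G_{n}$ vanishes on the diagonal, the same error bound holds for
\begin{align*}
\widetilde{G}(x,y)-\tfrac12\widetilde{G}(x,x)-\tfrac12\widetilde{G}(y,y)
&= \E\left\|H_{\Gamma_{n}}\chi(x)-H_{\Gamma_{n}}\chi(y)\right\|^{2} \\
&\quad+\frac12\sum_{l,z}\widetilde{\nu}_{l}(z)\,\E\left(p_{\Gamma_{n-l+1}}(x,z)-p_{\Gamma_{n-l+1}}(y,z)\right)^{2} .
\end{align*}
The right-hand side is a squared Euclidean distance. Quadrature and a random projection of precision $\eta_{2}$ turn it into the new $\chi$, at the cost of another error $\lesssim\eta_{2}\Omega_{u}$. For $\eta_{2}$ small enough, \eq{invariant} is restored with $\lambda+\eta_{1}B$ in place of $\lambda$.

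There are $O(\Lambda)$ steps, so $\lambda\lesssim\eta_{1}$ throughout. At $u=1$, \lem{switch} gives $|\widetilde{\tau}-\tau|\lesssim\eta_{1}\tau$, and it remains to take $\eta_{1}$ small enough.
\end{proof}

The second subroutine decides whether two paths met. For pairs of vertices $\xi$ and $\xi'$, let $q(\xi,\xi')\coloneqq1-\cK_{u}(\xi,\xi')/\cH_{u}(\xi,\xi')$. This is the probability that two walkers meet by time $u$, given that they start at $\xi$ and end at $\xi'$.

\begin{lemma}\label{lem:bridge}
For moderate $u$, there is a function $q^{\ast}$ with values in $[0,1]$ and the following properties. Computing any one of its values to additive error $O(\eta)$ is fast. If $\varphi\geqslant0$ and $\cH_{t}\varphi(\xi)\leqslant(1+t/u)^{2}B$ for all $t\geqslant0$, then
\begin{align*}
\sum_{\xi'}\cH_{u}(\xi,\xi')\left|q^{\ast}(\xi,\xi')-q(\xi,\xi')\right|\varphi(\xi') &\lesssim \eta B .
\end{align*}
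\end{lemma}
\begin{proof}
Take $n\coloneqq\lceil\eta^{-2}\rceil$ and $q^{\ast}\coloneqq1-R_{\circ}^{n}/R^{n}$, where the quotient is entrywise. Apply \lem{solve} with $F$ the indicator of $\xi'$ and $\varrho=0$. Then $\Phi_{n}(\widetilde{\nu})(\xi)/F_{n}(\xi)$ is within $O(\eta)$ of $q^{\ast}(\xi,\xi')$. The right-hand sides of \eq{system} require two columns of each heat kernel in the quadrature, and this ratio requires two rows.

For the second property, observe that $\cH_{u}|q^{\ast}-q|\leqslant|\cH_{u}-R^{n}|+|\cK_{u}-R_{\circ}^{n}|$ entrywise. Let $|\varphi_{0}|\leqslant\varphi$, and let $\phi(t)$ be either $\cH_{t}\varphi_{0}(\xi)$ or $\cK_{t}\varphi_{0}(\xi)$. The hypothesis at $t=u$ implies $\varphi\leqslant Be^{O(\Lambda)}$. \lem{disc}, on the disc of radius $t$, then gives $|\phi'(t)|\lesssim(1+t/u)^{2}B/t$. Since $\Gamma_{n}/u$ is an average of $n$ standard exponential variables, $\E|\phi(\Gamma_{n})-\phi(u)|\lesssim B/\sqrt{n}$. Maximizing over $\varphi_{0}$ completes the proof.
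\end{proof}

\subsection{Double meetings are rare}\label{sec:double}
Meetings of different pairs are dependent, even given the endpoints of the paths, and \lem{bridge} says nothing about this dependence. The following estimate lets us neglect it.

\begin{lemma}\label{lem:double}
Let $s$ be moderate, and run at most $k$ independent walkers $X_{a}$ on $[0,5s]$ from distinct vertices. Let $\sigma_{ab}$ be their first meeting times. Let $\PP^{\ast}$ be their law reweighted in proportion to $\prod_{a}f_{a}(X_{a}(5s))$, where the functions $f_{a}$ take moderate values. Let $\cI_{1},\cI_{2},\dots$ be disjoint intervals in $[s,4s]$, each of length at most $4\theta s$. Let $\cD_{j}$ be the event that two different pairs meet in $\cI_{j}$ and that no two of the walkers in these pairs have met earlier. Then
\begin{align*}
\sum_{j}\PP^{\ast}(\cD_{j}) &\lesssim \theta^{1/4} .
\end{align*}
\end{lemma}
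\begin{proof}
Under $\PP^{\ast}$, the walkers are independent Markov processes. Put $f_{a}^{t}\coloneqq H_{5s-t}f_{a}$. The probability $\PP^{\ast}(\sigma_{ab}>t)$ is the value of $\cK_{t}(f_{a}^{t}\otimes f_{b}^{t})/(f_{a}^{0}\otimes f_{b}^{0})$ at the starting vertices. It extends analytically to $0<\mathrm{Re}\,t<5s$, with modulus at most $e^{O(\Lambda)}$. By \lem{disc},
\begin{align*}
\PP^{\ast}(\sigma_{ab}\in\cI_{j}) &\leqslant p\coloneqq O(\Lambda\theta)
\end{align*}
for all $a\neq b$ and all $j$. By independence, two given disjoint pairs contribute at most $p$ to the sum.

Otherwise, three walkers are involved. Label them so that $a$ and $b$ are the first to meet, and so that $a$ also meets $c$ in $\cI_{j}$. Let $E_{j}$ be the event that $\sigma_{ab}\in\cI_{j}$ and $\sigma_{ab}\leqslant\min(\sigma_{ac},\sigma_{bc})$. Let $\mathcal{G}$ be generated by the whole path of $X_{c}$ and by the paths of $X_{a}$ and $X_{b}$ up to $\sigma_{ab}$. With $\phi_{j}\coloneqq\PP^{\ast}(\sigma_{ac}\in\cI_{j}\mid\mathcal{G})$, we must bound $\Sigma\coloneqq\sum_{j}\E^{\ast}[\phi_{j};E_{j}]$. The events $E_{j}$ are disjoint, so
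\begin{align}
\Sigma^{2} &\leqslant \sum_{j}\E^{\ast}\left[\phi_{j}^{2};E_{j}\right] . \label{eq:square}
\end{align}

The idea is that if $a$ is likely to meet $c$ soon, then so is $b$. Given $\mathcal{G}$, the continuations of $X_{a}$ and $X_{b}$ are independent and start at the same vertex. The law of the first has density $Z_{5s}/Z_{\sigma_{ab}}$ with respect to the law of the second, where
\begin{align*}
Z_{t} &\coloneqq f_{a}^{t}(X_{b}(t))/f_{b}^{t}(X_{b}(t)) .
\end{align*}
This density is at most $\omega\coloneqq Z_{5s}/\inf_{t}Z_{t}$, which depends on $X_{b}$ alone. On $E_{j}$, we thus have $\phi_{j}\leqslant\E^{\ast}\left[\omega\mathbf{1}\{\sigma_{bc}\in\cI_{j}\}\mid\mathcal{G}\right]$. Using this for one of the two factors in $\phi_{j}^{2}$, together with conditional independence, gives
\begin{align*}
\E^{\ast}\left[\phi_{j}^{2};E_{j}\right] &\leqslant \E^{\ast}\left[\omega;\ \sigma_{ab},\sigma_{ac},\sigma_{bc}\in\cI_{j}\right] \\
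&\leqslant \left(\E^{\ast}[\omega;\sigma_{ab}\in\cI_{j}]\ \E^{\ast}[\omega;\sigma_{bc}\in\cI_{j}]\ p\right)^{1/2} .
\end{align*}
The last step is the inequality $\E\left[f(X,Y)g(Y,Z)h(X,Z)\right]\leqslant\|f\|_{2}\|g\|_{2}\|h\|_{2}$ for independent $X$, $Y$, and $Z$ \citep{finner}. Summing over $j$ and using \eq{square}, we obtain $\Sigma^{2}\leqslant\sqrt{p}\,\E^{\ast}\omega$.

Finally, $Z_{t}$ is a $\PP^{\ast}$-martingale with moderate values. For each of the $O(\Lambda)$ relevant levels $\lambda=2^{-i}Z_{0}$, with $i\geqslant0$, optional stopping gives $\E^{\ast}[Z_{5s};\inf_{t}Z_{t}\leqslant\lambda]\leqslant\lambda$. Since $\omega\leqslant\sum_{\lambda}2\lambda^{-1}Z_{5s}\mathbf{1}\{\inf_{t}Z_{t}\leqslant\lambda\}$, we have $\E^{\ast}\omega=O(\Lambda)$. A sum over at most $k^{4}$ choices of walkers finishes the proof.
\end{proof}

\subsection{The complete algorithm}\label{sec:complete}
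We build the coalescing system from independent walkers $X_{1},\dots,X_{k}$ by the usual priority rule \citep[see][]{oliveira}. A walker is \emph{active} until it meets an active walker of lower index, and it follows that walker thereafter. Each cluster thus has one active walker. Let $\bm{Y}(t)\in V^{k}$ be the resulting positions.

Let $t_{0}=0$, choose a moderate $t_{1}$ with $kt_{1}(1+\max\tau)\leqslant\theta$, and put $t_{j+1}=(1+\theta)t_{j}$ for $j\geqslant1$. We stop at a large moderate time $t_{J}$, so $J\lesssim1/\theta$. Write $\lceil T\rceil$ for $T$ rounded up to this grid. The number $L_{j}\coloneqq\min(\lceil T_{12}\rceil,t_{j+1})$ is determined by $\bm{Y}(t_{0}),\dots,\bm{Y}(t_{j})$.

Suppose that each cluster has been assigned an endpoint, and let $\bm{y}\in V^{k}$ record the resulting position of each walker. For a pair $e$ of clusters, let $\bm{y}^{e}$ be obtained by moving the cluster whose active walker has the larger index to the endpoint of the other. Put $\bm{y}^{\varnothing}\coloneqq\bm{y}$. To sample the biased law, Algorithm~\ref{alg:main} uses the weight $\widetilde{w}(\bm{y})\coloneqq L_{j}+\widetilde{\tau}(y_{1},y_{2})$ in window $j$. Note that $\widetilde{w}(\bm{y}^{e})\leqslant\widetilde{w}(\bm{y})$. To sample the plain law, it uses $\widetilde{w}\equiv1$.

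\begin{algorithm}[ht]
\caption{Sampling a genealogy}\label{alg:main}
\begin{algorithmic}[1]
\Require Weighted graph, distinct vertices $x_{1},\dots,x_{k}$, and accuracy $\eps$
\Ensure Configurations at times $t_{0},\dots,t_{J}$, and hence rounded merger times
\State Compute $\widetilde{\tau}$ using \lem{guide}
\For{$j=0,\dots,J-1$, with $u=t_{j+1}-t_{j}$}
\State Draw $\bm{y}$ with probability proportional to $\widetilde{w}(\bm{y})\prod_{a\text{ active}}p_{u}(Y_{a}(t_{j}),y_{a})$\label{line:draw}
\State For each pair $e$ of clusters, compute $\widetilde{q}_{e}\in[0,1]$ using \lem{bridge}
\State Set $\widetilde{q}_{\varnothing}=\max\left(0,1-\sum_{e}\widetilde{q}_{e}\right)$, and choose $e$ uniformly among the pairs and $\varnothing$
\State With probability $\widetilde{q}_{e}\widetilde{w}(\bm{y}^{e})/\widetilde{w}(\bm{y})$, accept $\bm{Y}(t_{j+1})=\bm{y}^{e}$
\State Otherwise, return to line~\ref{line:draw}; report failure after $\lceil1/\eta\rceil$ rejections
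\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Consider a connected, undirected graph with $N$ vertices, $m$ edges, and weights in $[1,\kappa]$. Let $I$ be a set of $k\geqslant2$ vertices, and let $0<\eps\leqslant1/2$. Each of the following can be done by a randomized algorithm in $m\left(k\log(N\kappa)/\eps\right)^{O(1)}$ operations.
\begin{enumerate}
\item[(a)] Sample an array $(\widehat{T}_{ab})$ that can be coupled with the genealogy of $I$ so that, with probability at least $1-\eps$, the same mergers occur in the same order and $T_{ab}\leqslant\widehat{T}_{ab}\leqslant(1+\eps)T_{ab}$ for all $a$ and $b$.
\item[(b)] Do the same for the genealogy biased by $T_{12}$.
\item[(c)] Estimate $\tau_{I}$, and the expected total branch length of the genealogy, within a factor of $1\pm\eps$, with probability at least $1-1/N$.
\end{enumerate}
\end{theorem}

\begin{proof}
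Line~\ref{line:draw} is fast: the marginal law of $y_{1}$ is computed from the mean and second moment of $\chi(y_{2})$, after which $y_{2}$ is drawn conditionally and the other endpoints are drawn independently. Algorithm~\ref{alg:main} is therefore fast. We prove (b). The proof of (a) is the same with $w_{j}$, $\overline{w}_{j}$, and $\mathcal{V}_{j}$ below all replaced by $1$.

\emph{Reduction to one window.} Define
\begin{align*}
w_{j} &\coloneqq \min(\lceil T_{12}\rceil,t_{j})+\tau(Y_{1}(t_{j}),Y_{2}(t_{j})) ,
\end{align*}
so that $w_{0}=\tau(x_{1},x_{2})$. Without the rounding, $w_{j}$ would be the conditional expectation of $T_{12}$ given the paths up to $t_{j}$. The rounding adds a nondecreasing process bounded by $\lceil T_{12}\rceil-T_{12}\leqslant\theta T_{12}+t_{1}$, whose mean is at most $2\theta w_{0}$.

Let $\mu_{j}$ be the law of $(\bm{Y}(t_{0}),\dots,\bm{Y}(t_{j}))$ multiplied by $w_{j}/w_{0}$. Then $\mu_{J}$ is within $2\theta$ in $\ell_{1}$ of the biased law of this sequence. Given the sequence up to $t_{j}$, let $\gamma_{j}$ be the true law of the next configuration multiplied by $w_{j+1}$, and let $Q_{j}$ be the subprobability law produced by the algorithm. By telescoping, the $\ell_{1}$ distance between the output law and $\mu_{J}$ is at most
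\begin{align}
\frac{1}{w_{0}}\sum_{j<J}\E\left\|w_{j}Q_{j}-\gamma_{j}\right\|_{1} , \label{eq:telescope}
\end{align}
where the expectation refers to the true, unbiased process.

Let $\widetilde{\gamma}_{j}$ be the measure that puts mass $\widetilde{w}(\bm{y}^{e})\,\E\widetilde{q}_{e}\prod_{a}p_{u}(Y_{a}(t_{j}),y_{a})$ at $\bm{y}^{e}$ for each $(\bm{y},e)$, using the computed values of $p_{u}$. Write $|\cdot|$ for total mass. If $\beta_{j}$ is the probability of reporting failure in this window, then $Q_{j}=(1-\beta_{j})\widetilde{\gamma}_{j}/|\widetilde{\gamma}_{j}|$. Since $|\gamma_{j}|\geqslant w_{j}$,
\begin{align}
\left\|w_{j}Q_{j}-\gamma_{j}\right\|_{1} &\leqslant \left(|\gamma_{j}|-w_{j}\right)+\beta_{j}|\widetilde{\gamma}_{j}|+2\left\|\widetilde{\gamma}_{j}-\gamma_{j}\right\|_{1} . \label{eq:onestep}
\end{align}
The expectations of the first term sum to $\E w_{J}-w_{0}\leqslant2\theta w_{0}$.

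\emph{Errors within a window.} Let $w(\bm{y})\coloneqq L_{j}+\tau(y_{1},y_{2})$. Let $\overline{w}_{j}$ be its value when each cluster is assigned the endpoint $X_{a}(t_{j+1})$ of its active walker, so that $w_{j+1}\leqslant\overline{w}_{j}$. Put
\begin{align*}
\mathcal{V}_{j} &\coloneqq L_{j}+\Omega_{u}(Y_{1}(t_{j}),Y_{2}(t_{j}))\,\mathbf{1}\{T_{12}>t_{j}\} .
\end{align*}
We have $\E\mathcal{V}_{j}\lesssim w_{0}$. This follows from \lem{harnack} for $j\geqslant1$, because $u\leqslant t_{j}$, and from \lem{switch} for $j=0$. If each cluster moves independently for a time at most $\max(t,u)$, then the triangle inequality and \lem{growth} bound the mean of $w(\bm{y})$ by $(k\Lambda)^{O(1)}(1+t/u)^{2}\mathcal{V}_{j}$.

In particular, a trial is accepted with probability $\alpha$, where $|\widetilde{\gamma}_{j}|\lesssim\alpha\mathcal{V}_{j}$. Since $\beta_{j}\leqslant(1-\alpha)^{1/\eta}\leqslant\eta/\alpha$, we get $\beta_{j}|\widetilde{\gamma}_{j}|\lesssim\eta\mathcal{V}_{j}$. The same bound on the mean verifies the hypothesis of \lem{bridge}, with $B\lesssim\mathcal{V}_{j}$, when $\varphi(\xi')$ is the mean of $w(\bm{y})$ given that the pair $e$ ends at $\xi'$. Replacing $\widetilde{q}_{e}$, $\widetilde{\tau}$, and the computed heat kernels by their exact counterparts thus changes $\widetilde{\gamma}_{j}$ by $\lesssim\eta\mathcal{V}_{j}$.

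Let $\cD_{j}$ be the event that at least two pairs of the independent walkers active at $t_{j}$ meet during $(t_{j},t_{j+1}]$, and let $b(\bm{y})$ be its probability given the endpoints. If exactly the pair $e$ meets, or if no pair meets and $e=\varnothing$, then the next configuration is $\bm{y}^{e}$. The conditional probability of this event differs from the exact $q_{e}$ by at most $k^{2}b(\bm{y})$, including when $e=\varnothing$. Every possible outcome has weight at most $w(\bm{y})$. Altogether, the last two terms of \eq{onestep} have expectation
\begin{align}
\E\left[\beta_{j}|\widetilde{\gamma}_{j}|+2\|\widetilde{\gamma}_{j}-\gamma_{j}\|_{1}\right] &\lesssim \eta w_{0}+\E\left[\overline{w}_{j};\cD_{j}\right] . \label{eq:local}
\end{align}

\emph{The total weight of double meetings.} We claim that
\begin{align}
\sum_{j<J}\E\left[\overline{w}_{j};\cD_{j}\right] &\lesssim \theta^{1/4}w_{0} . \label{eq:bad}
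\end{align}
The term $j=0$ is at most $\theta$, since it requires a jump before $t_{1}$. Divide the other indices into $O(\Lambda)$ blocks $\{j:2s\leqslant t_{j}<4s\}$, where $s=t_{1}/2,t_{1},2t_{1},\dots$. For one block, condition on the paths up to time $s$, and consider the walkers active at that time on the interval $[s,6s]$. The windows of the block satisfy the hypotheses of \lem{double}. Moreover, $\cD_{j}$ implies the event of that lemma, because active walkers have never met.

If $T_{12}\leqslant s$, then $\overline{w}_{j}=\lceil T_{12}\rceil$ throughout the block. \lem{double}, with every $f_{a}\equiv1$, bounds the conditional contribution by $\lesssim\theta^{1/4}\lceil T_{12}\rceil$.

If $T_{12}>s$, let $f\coloneqq6s+\tau(X_{1}(s),\cdot)$. By \eq{integrated}, $t+\tau(X_{1}(t),X_{2}(t))$ is a submartingale, and its value at $t_{j+1}$ is at least $\overline{w}_{j}$. The triangle inequality gives
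\begin{align*}
\overline{w}_{j} &\leqslant \E\left[f(X_{1}(6s))+f(X_{2}(6s))\mid\text{paths up to }t_{j+1}\right] .
\end{align*}
Apply \lem{double} twice, reweighting first walker $1$ and then walker $2$ by $f$. By \lem{growth}, the two normalizing constants are $\lesssim\Omega_{s}(X_{1}(s),X_{2}(s))$. The conditional contribution is therefore $\lesssim\theta^{1/4}\Omega_{s}(X_{1}(s),X_{2}(s))$. \lem{harnack} bounds its expectation on $\{T_{12}>s\}$ by $\lesssim\theta^{1/4}w_{0}$. This proves \eq{bad}.

\emph{Conclusion.} By Eqs.~(\ref{eq:telescope})--(\ref{eq:bad}), the output is within $\lesssim\theta^{1/4}+\eta/\theta$ of the biased law of $(\bm{Y}(t_{j}))_{j\leqslant J}$. Under the biased law, a merger occurs before $t_{1}$ with probability at most $\theta$. A merger after $t_{J}$ has negligible probability, by the exponential tail and Cauchy-Schwarz. Two mergers share a window with probability $\lesssim\theta^{1/4}$, because $\E[T_{12};\cD_{j}]\leqslant\E[\overline{w}_{j};\cD_{j}]$. Outside these events, rounding preserves the order of the mergers and multiplies each time by at most $1+\theta$. Choosing first $\theta$ and then $\eta$ small enough proves (b).

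For (c), we use a mixture of biased laws, as in \citet{karp}. Let $\Theta$ be either the height of the genealogy or its total branch length, and put $S\coloneqq\sum_{b=2}^{k}T_{1b}$. The height is $\max_{b}T_{1b}$, so $1/k\leqslant\Theta/S\leqslant k$. If $\E^{(b)}$ denotes expectation under the law biased by $T_{1b}$, then
\begin{align*}
\E\Theta &= \sum_{b=2}^{k}\tau(x_{1},x_{b})\,\E^{(b)}\left[\Theta/S\right] .
\end{align*}
\lem{guide} estimates the coefficients. For each expectation, we average $(k\Lambda/\eps)^{O(1)}$ samples from (b), taken with accuracy a small multiple of $\eps/k^{2}$ and with the ratio clipped to $[1/k,k]$. Hoeffding's inequality completes the proof.
\end{proof}

\section{Applications to evolutionary dynamics}\label{sec:evol}

\subsection{Fixation probabilities in multiplayer games}
In this section, $P$ is the transition matrix of the original graph, $N\geqslant3$, and $\bm{x}\in\{0,1\}^{V}$ is the state of the population, with $1$ denoting the mutant type. Under death-Birth updating, a uniformly chosen vertex $l$ adopts the type of $i$ with probability proportional to $W_{li}e^{\delta U_{i}(\bm{x})}$. Let $\rho(\delta)$ be the fixation probability of one mutant placed uniformly at random, so that $\rho(0)=1/N$. Weak selection favors the mutant when $\rho'(0)>0$.

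We allow any payoffs of the form
\begin{align}
U_{i}(\bm{x}) &= \E\left[\mathsf{u}(\bm{x}_{S})\right] , \label{eq:payoff}
\end{align}
where the group $S\subseteq V$ and the function $\mathsf{u}:\{0,1\}^{S}\to[-1,1]$ are drawn from a distribution depending on $i$, and $|S|\leqslant k$. We assume that drawing $(S,\mathsf{u})$ and evaluating $\mathsf{u}$ are fast. This class contains threshold and volunteer's dilemmas, as well as games on hypergraphs. The groups need not follow the edges of the graph.

Run the population in continuous time, with each vertex replaced at rate $1/2$. By \citet[Theorem 1]{mcavoyallen}, $\rho'(0)$ is the expected time integral, under neutral drift, of the derivative in $\delta$ of the drift of $\sum_{i}\pi_{i}x_{i}$. Using reversibility, that derivative is
\begin{align*}
\frac12\sum_{l,i,j}\pi_{l}P_{li}P_{lj}\,x_{i}(U_{i}-U_{j}) &= \frac12\sum_{i,j}\pi_{i}(P^{2})_{ij}(x_{i}-x_{j})U_{i} .
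\end{align*}
By duality, the mutants at time $t$ are distributed as the set of vertices whose walkers occupy the initial mutant's site at time $t$. Index the walkers by their starting vertices, and let $C_{i}(t)$ be the cluster containing walker $i$. Then
\begin{align}
\rho'(0) &= \frac{1}{2N}\sum_{i,j}\pi_{i}(P^{2})_{ij}\,\E\int_{0}^{T_{ij}}\left(U_{i}(\mathbf{1}_{C_{i}(t)})-U_{i}(\mathbf{1}_{C_{j}(t)})\right)dt . \label{eq:fixation}
\end{align}
A constant payoff advantage, $U_{i}=x_{i}$, gives the value $\rho'_{\mathrm{c}}\coloneqq\frac{1}{2N}\sum_{i,j}\pi_{i}(P^{2})_{ij}\tau(i,j)>0$. The ratio $\rho'(0)/\rho'_{\mathrm{c}}\in[-2,2]$ is thus the constant advantage to which the game is equivalent, to first order in $\delta$.

\begin{theorem}\label{thm:games}
Consider death-Birth updating on a graph as in Theorem~\ref{thm:main}, with $N\geqslant3$ and with payoffs given by \eq{payoff} under the assumptions above. With probability at least $1-1/N$, one can compute $\rho'_{\mathrm{c}}$ to relative error $\eps$, and $\rho'(0)/\rho'_{\mathrm{c}}$ to additive error $\eps$, in $m\left(k\log(N\kappa)/\eps\right)^{O(1)}$ operations.
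\end{theorem}
\begin{proof}
Multiplying $\chi$ and $\|\chi\|^{2}$ twice by $P$ gives $\sum_{j}(P^{2})_{ij}\widetilde{\tau}(i,j)$ for every $i$. This yields the estimate of $\rho'_{\mathrm{c}}$. It also lets us draw $(i,j)$ with probability proportional to $\pi_{i}(P^{2})_{ij}\widetilde{\tau}(i,j)$, by drawing $i$ and then computing one row of $P^{2}$.

Next, draw $(S,\mathsf{u})$ for $i$, and sample the genealogy of $S\cup\{i,j\}$ biased by $T_{ij}$. Return the average of $\mathsf{u}(\mathbf{1}_{C_{i}(t)\cap S})-\mathsf{u}(\mathbf{1}_{C_{j}(t)\cap S})$ over $0\leqslant t\leqslant T_{ij}$. This number lies in $[-2,2]$. With exact sampling, its mean is $\rho'(0)/\rho'_{\mathrm{c}}$ by \eq{fixation}. The integrand changes value at most $k+1$ times, so using \lem{guide} and Theorem~\ref{thm:main}(b) with accuracy $\eta$ changes the mean by $O(k\eta)$. Take $\eta$ to be a small multiple of $\eps/k$, and average $O(\eps^{-2}\log N)$ samples.
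\end{proof}

Some games with unbounded groups are covered as well. Suppose that $U_{i}=F_{i}\left(x_{i},\sum_{j}P_{ij}x_{j}\right)$, where $F_{i}$ is fast to evaluate, bounded by $1$, and $1$-Lipschitz in its second argument. Replacing the neighborhood average by an average over $\lceil\eps^{-2}\rceil$ sampled neighbors changes the expected payoff by at most $\eps$ in every state. By \eq{fixation}, it changes $\rho'(0)/\rho'_{\mathrm{c}}$ by at most $2\eps$. For these nonlinear public goods, the cost is $m\left(\log(N\kappa)/\eps\right)^{O(1)}$, however large the degrees are.

\subsection{Joint types under recurrent mutation}
Suppose now that selection is neutral and that each lineage mutates at a fixed positive rate, with the new type drawn independently from a fixed distribution. In the stationary state, an individual carries the type of the first mutation encountered along its ancestral line. We can therefore sample the types of $k$ individuals by placing mutations on the tree from Theorem~\ref{thm:main}(a).

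An exponential variable falls in an interval $[T,(1+\eps)T]$ with probability at most $\eps$, whatever its rate. There are $k$ ancestral lines and fewer than $k$ merger times, so rounding the times changes the sampled types with probability $O(k^{2}\eps)$. After rescaling $\eps$, the joint types of any $k$ individuals can be sampled to total variation error $\eps$ at the cost stated in Theorem~\ref{thm:main}, uniformly in the mutation rate. In particular, $k$-fold identity-by-state probabilities can be estimated to additive error $\eps$ at that cost.

\section{Discussion}\label{sec:discussion}
The genealogy of $k$ walkers is not obtained here from a $k$-walker linear system. Once the paths are known at polynomially many times, in $k\Lambda/\eps$, what remains is with high probability a list of two-walker questions. \lem{double} makes this reduction possible, and \lem{harnack} keeps it accurate when the relevant genealogies are rare. Neither estimate requires symmetry, expansion, or a bound on the degrees.

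Our algorithm does not replace that of \citet{mcavoy} when exact meeting times are needed. Its cost is polynomial in $1/\eps$, and Theorem~\ref{thm:games} determines the direction of selection only when $|\rho'(0)|/\rho'_{\mathrm{c}}$ exceeds the error. We have neither optimized the exponents nor implemented the method. Reversibility is used both in the applications of \lem{disc} and in the fast evaluation of heat kernels, so the proofs do not extend to general directed graphs.

Taking $I=V$ in Theorem~\ref{thm:main} approximates the expected consensus time of the voter model started from distinct opinions. The number of operations is then polynomial in $N$, $\log\kappa$, and $1/\eps$, even when consensus itself takes exponentially long. Whether this whole-population quantity can also be approximated in near-linear time remains open.

\begin{thebibliography}{99}

\bibitem[Allen et~al.(2017)]{allen}
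B.~Allen, G.~Lippner, Y.-T. Chen, B.~Fotouhi, N.~Momeni, S.-T. Yau, and M.~A. Nowak.
Evolutionary dynamics on any population structure.
\emph{Nature}, 544:227--230, 2017.

\bibitem[Finner(1992)]{finner}
H.~Finner.
A generalization of H\"older's inequality and some probability inequalities.
\emph{Annals of Probability}, 20:1893--1901, 1992.

\bibitem[Holley and Liggett(1975)]{holley}
R.~A. Holley and T.~M. Liggett.
Ergodic theorems for weakly interacting infinite systems and the voter model.
\emph{Annals of Probability}, 3:643--663, 1975.

\bibitem[Johnson and Lindenstrauss(1984)]{jl}
W.~B. Johnson and J.~Lindenstrauss.
Extensions of Lipschitz mappings into a Hilbert space.
\emph{Contemporary Mathematics}, 26:189--206, 1984.

\bibitem[Karlin and McGregor(1959)]{karlin}
S.~Karlin and J.~McGregor.
Coincidence probabilities.
\emph{Pacific Journal of Mathematics}, 9:1141--1164, 1959.

\bibitem[Karp et~al.(1989)]{karp}
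R.~M. Karp, M.~Luby, and N.~Madras.
Monte-Carlo approximation algorithms for enumeration problems.
\emph{Journal of Algorithms}, 10:429--448, 1989.

\bibitem[Maehara et~al.(2014)]{maehara}
T.~Maehara, M.~Kusumoto, and K.~Kawarabayashi.
Efficient SimRank computation via linearization.
arXiv:1411.7228, 2014.

\bibitem[McAvoy(2026)]{mcavoy}
A.~McAvoy.
Meeting times on graphs in near-cubic time.
arXiv:2604.18872, 2026.

\bibitem[McAvoy and Allen(2021)]{mcavoyallen}
A.~McAvoy and B.~Allen.
Fixation probabilities in evolutionary dynamics under weak selection.
\emph{Journal of Mathematical Biology}, 82:14, 2021.

\bibitem[Norris et~al.(2014)]{norris}
J.~Norris, Y.~Peres, and A.~Zhai.
Surprise probabilities in Markov chains.
arXiv:1408.0822, 2014.

\bibitem[Oliveira(2012)]{oliveira}
R.~I. Oliveira.
On the coalescence time of reversible random walks.
\emph{Transactions of the American Mathematical Society}, 364:2109--2128, 2012.

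\bibitem[Orecchia et~al.(2012)]{orecchia}
L.~Orecchia, S.~Sachdeva, and N.~K. Vishnoi.
Approximating the exponential, the Lanczos method and an $\tilde{O}(m)$-time spectral algorithm for balanced separator.
In \emph{Proceedings of STOC}, 2012. Theorem numbering as in arXiv:1111.1491.

\bibitem[Sheng et~al.(2026)]{sheng}
A.~Sheng, A.~McAvoy, Y.~Tian, S.~Zhang, A.~Fontan, and J.~B. Plotkin.
Hyperedge approximation for stochastic processes on higher-order networks.
arXiv:2605.23444, 2026.

\bibitem[Spielman and Srivastava(2011)]{spielmansrivastava}
D.~A. Spielman and N.~Srivastava.
Graph sparsification by effective resistances.
\emph{SIAM Journal on Computing}, 40:1913--1926, 2011.

\bibitem[Spielman and Teng(2014)]{spielmanteng}
D.~A. Spielman and S.-H. Teng.
Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems.
\emph{SIAM Journal on Matrix Analysis and Applications}, 35:835--885, 2014.

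\bibitem[Wang and Su(2024)]{wang}
C.~Wang and Q.~Su.
Public goods games on any population structure.
arXiv:2411.00398, 2024.

\bibitem[Young(2001)]{young}
N.~E. Young.
Sequential and parallel algorithms for mixed packing and covering.
In \emph{Proceedings of FOCS}, pages 538--546, 2001.

\end{thebibliography}

\end{document}
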